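# TWO MOMENT THRESHOLDS FOR SIMULATED ANNEALING WITH MARKOVIAN SIMULATION OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prudius and Andradóttir (2005) give a cooling condition under which simulated annealing without averaging converges almost surely on a finite set, assuming independent and identically distributed observations. We determine how far this result extends to steady-state simulation by independent, ergodic, countable-state Markov chains whose output is bounded above. Their condition remains sufficient if the regeneration cycle lengths have a finite second moment, and no lower moment is enough. For lower moments we give a sufficient cooling constant and examples that match it asymptotically. If the candidate distribution does not change with the iteration, then a moment of order 3/2 suffices, even with a smaller cooling constant, and for that constant the order 3/2 is optimal. All the examples use nonsymmetric neighborhoods.

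## 1 INTRODUCTION

We study the problem

$$\max_{\theta\in\Theta} f(\theta)=\mathbb E[h_\theta(X_\theta)],\tag{1}$$

where $\Theta$ is finite and $X_\theta$ has the stationary distribution of a Markov chain that can be simulated. Write $\Theta^*$ for the set of maximizers. A natural way to estimate $f$ during a search is to keep one simulation run for each solution and to resume it whenever that solution is examined. The observations at a solution are then serially dependent.

Cooling conditions for simulated annealing (SA) with exact function values go back to Hajek (1988) and Tsitsiklis (1989). For noisy values, Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) use independent estimates of increasing precision. Alrefaei and Andradóttir (1999) hold the temperature constant. Fox and Heine (1995), Prudius and Andradóttir (2012), and Shah (2020) base each decision on averages of all past observations.

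Prudius and Andradóttir (2005) present two SA algorithms that report the solution with the best sample mean, an estimator due to Andradóttir (1999). Both converge almost surely when the temperatures satisfy

$$\sum_{n=0}^\infty \exp(-c/T_n)=\infty\tag{2}$$

with $c=rL$. Here $r$ is a diameter of the neighborhood graph and $L$ measures the largest drop along an edge. Their first algorithm compares only the newest observations, which must be independent and identically distributed (i.i.d.). Their second compares running averages and needs only strong consistency, together with a finite precision assumption. They credit this change with making steady-state simulation admissible, which leaves open whether the first algorithm would have worked as well.

We answer this question for independent ergodic chains on countable state spaces with output bounded above. Suppose that the cycle lengths have a finite moment of order $\alpha\in[1,2]$. Let $\Delta$ be the supremum of the observations minus the smallest objective value. Let $L_0\le L$ be the largest drop along an edge under the most favorable pair of observations.

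- Every $c>(r-1)\max\{L_0,(2-\alpha)\Delta\}$ is sufficient (Theorem 1). In particular, $c=rL$ is sufficient when $\alpha=2$.
- For every $\alpha<2$, the term $(2-\alpha)\Delta$ cannot be reduced by a constant factor, and the algorithm can fail with $c$ of order $r^2L$ (Theorem 3). These examples use candidate distributions that vary with the iteration, as Prudius and Andradóttir (2005) allow.
- With a fixed candidate distribution, every $c>(r-1)L_0$ is sufficient when $\alpha\ge3/2$ (Theorem 2). This is false for every $\alpha<3/2$, and even $c=rL$ can fail when $\alpha<4/3$ (Theorem 4).

The failures come from the classical inspection paradox. A rejected candidate still has its simulation advanced. After many rejections, the simulation may be left inside a very long stretch of poor output, and the solution is then nearly impassable until that stretch is used up. Infinite variance of the cycle length is also what characterizes long-range dependence for countable Markov chains (Carpio and Daley 2007).

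We know of no earlier cooling condition, sufficient or necessary, for this algorithm with serially dependent output. Our comparison of growth rates of visit counts is in the spirit of Connors and Kumar (1989). Walks driven by a Markov chain at each site are studied by Kaiser, Levine, and Sava-Huss (2024). In our setting a site's chain also advances while the walk is elsewhere.

Section 2 states the algorithm and proves the general sufficient condition. Section 3 treats fixed candidate distributions, Section 4 constructs the examples, and Section 5 concludes.

## 2 SIMULATED ANNEALING WITH STEADY-STATE OUTPUT

We exclude the trivial case of constant $f$ and make four assumptions. The matrix $Q_n$ gives the candidate distribution in iteration $n$.

**Assumption 1** *The set $\Theta$ is finite, and the deterministic matrices $Q_n$ converge to an irreducible stochastic matrix $Q$.*

**Assumption 2** *The temperatures $T_n>0$ are deterministic, nonincreasing, and tend to zero.*

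**Assumption 3** *The processes $\{X^i_\theta\}_{i\ge0}$, $\theta\in\Theta$, are irreducible, aperiodic, positive recurrent Markov chains on countable spaces, with fixed initial states. They are independent of each other and of the random numbers used by the search. Each $h_\theta$ is bounded above and is integrable under the stationary distribution $\pi_\theta$.*

**Assumption 4** *In each chain, the return time to every state has a finite moment of order $\alpha$, where $\alpha\in[1,2]$.*

It is enough to check Assumption 4 at one state of each chain (Chung 1967, Section I.11). For $\alpha=1$ it follows from Assumption 3.

The following is Algorithm 1 of Prudius and Andradóttir (2005) with resumed runs. We take one observation at a time. A fixed batch size is covered by treating a batch as one transition.

### Algorithm 1

**Step 0:** Pick $\theta_0\in\Theta$ and put $n=0$.

**Step 1:** Draw a candidate $\theta_n'$ from $Q_n(\theta_n,\cdot)$.

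**Step 2:** For each $\theta\in\{\theta_n,\theta_n'\}$, advance the chain of $\theta$ by one step. Let $\hat f_n(\theta)$ be the value of $h_\theta$ at the new state.

**Step 3:** Draw $U_n$ uniformly from $[0,1]$. Put $\theta_{n+1}=\theta_n'$ if

$$U_n\le\exp\bigl(-[\hat f_n(\theta_n)-\hat f_n(\theta_n')]^+/T_n\bigr),$$

and $\theta_{n+1}=\theta_n$ otherwise.

**Step 4:** Increase $n$ by one. Among the solutions observed so far, let $\theta_n^*$ have the largest average of all its observations. Return to Step 1.

A solution $y$ is *sampled* in iteration $n$ if $y\in\{\theta_n,\theta_n'\}$. It is *proposed* if $y=\theta_n'\ne\theta_n$, and *entered* if it is proposed and accepted.

Let $N(x)=\{y:Q(x,y)>0\}$. Following Prudius and Andradóttir (2005), let $r$ be the diameter of this directed graph when every path must pass through a solution that is not a local minimum of $f$. Thus $r$ is at least the ordinary diameter. With independent $X_\theta\sim\pi_\theta$, define

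$$L=\max_{x}\max_{y\in N(x)}\mathbb E[h_x(X_x)-h_y(X_y)]^+,\qquad L_0=\max_x\max_{y\in N(x)}[\inf h_x-\sup h_y]^+,$$

$$\Delta=\max_\theta\sup h_\theta-\min_\theta f(\theta).$$

Then $L_0\le L$, and $L>0$ because $f$ is not constant.

**Theorem 1** *Let Assumptions 1 through 4 hold, and let (2) hold for some*

$$c>(r-1)\max\{L_0,(2-\alpha)\Delta\}.$$

*Then, almost surely, every solution is sampled infinitely often and $\theta^*_n\in\Theta^*$ for all large $n$. In particular, when $\alpha=2$ it is enough that (2) hold with $c=rL$.*

The proof uses the fact that a chain cannot influence the path of the search until its solution is accepted. Up to that moment, its observations are compared with thresholds that can be regarded as fixed in advance. Lemma 1 analyzes this experiment, and Lemma 2 turns it into inequalities between visit counts.

Put $\gamma=2-\alpha$ and fix $\delta>0$. Consider one chain $\{X^t\}$ with output $h$, started at a state $o$ with $h(o)\ge\sup h-\delta$. A *cycle* consists of the steps after one visit to $o$, up to and including the next visit. Let $\tau$ be its length.

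Take constants $0<\beta_t\le\beta$ and $\lambda_t\in[-\infty,\infty)$, with $\lambda_t=-\infty$ for all large $t$. Given independent uniform variables $U^t$, call step $t\ge1$ accepted if

$$U^t\le\exp(-\beta_t[\lambda_t-h(X^t)]^+).$$

Let $\sigma$ be the first accepted step. The experiment ends when the cycle containing $\sigma$ is complete. Let $\tau^*$ be the length of that cycle, let $\nu$ be the expected number of cycles in the experiment, and put $D=e^{\beta\delta}$.

**Lemma 1** *There are a finite set $F\ni o$ and a constant $C$, independent of $\beta$, $\{\beta_t\}$, and $\{\lambda_t\}$, such that:*

*(a) $\mathbb P(X^\sigma\in F)\ge1/(CD)$;*

*(b) $\mathbb E\tau^*\le CD\nu^\gamma$;*

*(c) for every $\ell\ge0$, the expected number of steps $t$ in the experiment with $\lambda_t\le h(o)+\ell$ is at most $C(\nu^\gamma+e^{\beta\ell})$.*

**Proof.** Choose $t_0\ge1$ and $\kappa>0$ with $\mathbb P(X^t=o)\ge\kappa$ for $t\ge t_0$, and put $\xi_t=o$ for these $t$. For $1\le t<t_0$, choose a possible value $\xi_t$ of $X^t$ such that $h(X^t)\le h(\xi_t)+\delta$ almost surely. Decrease $\kappa$ so that $\mathbb P(X^t=\xi_t)\ge\kappa$ for all $t\ge1$. Let $F=\{\xi_t:t\ge1\}$.

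If $a_t'$ is the acceptance probability of step $t$ in state $\xi_t$, then

$$\mathbb P(\sigma=t)\le Da_t',\qquad \mathbb P(\sigma=t,X^t=\xi_t)\ge a_t'\bigl(\kappa-\mathbb P(\sigma<t)\bigr).$$

Sum up to the first $t$ with $\mathbb P(\sigma\le t)\ge\kappa/2$. This gives $\mathbb P(X^\sigma\in F)\ge\kappa^2/(4D)$, which is (a).

Now let $a_t$ be the acceptance probability of step $t$ in state $o$. Put $u_s=\mathbb P(X^s=o,\sigma>s)$, so that $\nu=\sum_{s\ge0}u_s$, and define

$$\Phi_k=\sum_{s\ge0}u_s\min\{1,a_{s+1}+\dots+a_{s+k}\}.$$

We claim that $\Phi_k\le Ck$.

For $k\ge t_0$, put $w_s=a_{s+t_0}+\dots+a_{s+k}$. Condition on $X^s=o$ and $\sigma>s$. The number of $t\in[s+t_0,s+k]$ with $X^t=o$ and $U^t\le a_t$ has mean at least $\kappa w_s$ and second moment at most $w_s+w_s^2$. It is therefore positive with probability at least $(\kappa^2/2)\min\{1,w_s\}$. Since $\sum_s\mathbb P(s<\sigma\le s+k)\le k$, we get

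$$\sum_su_s\min\{1,w_s\}\le2k/\kappa^2.\tag{3}$$

In particular, $W_k:=\sum_su_sa_{s+k}\le2k/\kappa^2$ for $k\ge t_0$.

It remains to bound $W_j$ for $1\le j<t_0$. For $s\ge t_0$, decomposing at the last visit to $o$ at or before $s-t_0$ gives

$$u_s\le\sum_{i=t_0}^su_{s-i}\,\mathbb P(i-t_0<\tau\le i).$$

Consequently,

$$W_j\le t_0+\sum_{i\ge t_0}\mathbb P(i-t_0<\tau\le i)W_{i+j}\le t_0+2t_0(\mathbb E\tau+2t_0)/\kappa^2.$$

Together with (3), this proves the claim. Since also $\Phi_k\le\nu$, we have $\Phi_k\le Ck^{1-\gamma}\nu^\gamma$.

Whatever its path, a cycle occupying steps $s+1,\dots,s+k$ contains an accepted step with probability at most $D\min\{1,a_{s+1}+\dots+a_{s+k}\}$. Hence

$$\mathbb E\tau^*\le D\sum_k k\,\mathbb P(\tau=k)\Phi_k\le CD\,\mathbb E[\tau^\alpha]\,\nu^\gamma,$$

which is (b).

Each step counted in (c) has $a_t\ge e^{-\beta\ell}$. The number of such steps among $s+1,\dots,s+k$ is thus at most $(k+e^{\beta\ell})\min\{1,a_{s+1}+\dots+a_{s+k}\}$. The expectation in (c) is at most

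$$\sum_k\mathbb P(\tau=k)(k+e^{\beta\ell})\Phi_k\le C\,\mathbb E[\tau^\alpha]\,\nu^\gamma+Ce^{\beta\ell}\,\mathbb E\tau.\qquad\blacksquare$$

Return to Algorithm 1 and put $\kappa_0=|\Theta|^{-|\Theta|}$. For each $y\in\Theta$, choose $o_y$ and $F_y$ as in Lemma 1. Enlarge $F_y$, keeping it finite, until $\pi_y(F_y^c)/\pi_y(o_y)\le\kappa_0/2$. This ratio is the expected number of states outside $F_y$ in a cycle.

Fix $n$ and put $\beta=1/T_n$ and $D=e^{\beta\delta}$. Let $\zeta\le n$ be a random time such that $\{\zeta\le t\}$ is determined by $(\theta_j,\theta_j')_{j<t}$. Define each of the following as *one plus* the expected number of iterations $t<\zeta$ of the stated kind:

- $S(y)$: the solution $y$ is sampled;
- $V(y)$: $\theta_t=y$;
- $A(y)$: $\theta_t=y$, and the chain of $y$ is in $F_y$ at the start of the iteration.

Put $M(y)=S(y)/A(y)\ge1$. The symbol $\lesssim$ hides constants that do not depend on $n$.

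**Lemma 2** *For every $y\in\Theta$:*

*(a) if $V(y)\ge\kappa_0S(y)$, then $M(y)\lesssim1$;*

*(b) $M(y)\lesssim D^2e^{\beta\Delta}$;*

*(c) $V(y)\lesssim D^2A(y)M(y)^\gamma$;*

*(d) if $y\in N(x)$ and $x\ne y$, then $A(x)\lesssim D^3A(y)\bigl(e^{\beta L_0}+M(y)^\gamma\bigr)$.*

**Proof.** The *initial segment* of the chain of $y$, up to its first visit to $o_y$, has finite expected length. The expected number of cycles begun before $\zeta$ is at most $S(y)$. By Wald's identity,

$$V(y)-A(y)\le\kappa_0S(y)/2+O(1).$$

Since $A(y)\ge1$, this proves (a).

*Rounds.* Group the cycles as follows. Suppose that, at the start of an iteration $t<\zeta$, the chain is at $o_y$ and no round is in progress.

- If $\theta_t=y$, call the next cycle *resident*.
- If $\theta_t\ne y$, begin a *round*. It lasts until the end of the cycle in which $y$ is next entered.

Resident cycles have expected total length at most $A(y)\mathbb E\tau$.

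Without changing the law of the search, attach the uniform variables used in proposals of $y$ to the steps of its chain. At the start of a round, consider an auxiliary continuation of the search that rejects every proposal of $y$ and is stopped by the rule defining $\zeta$. At each of its proposals of $y$, record the observation at the current solution and the inverse temperature. Extend this finite list by the pairs $(-\infty,\beta)$.

Given the past, the list is independent of the future of the chain of $y$ and of its uniform variables. The actual and auxiliary searches agree until $y$ is entered. Thus, conditionally on the past and the list, Lemma 1 applies. The part of the round performed before $\zeta$ is an initial part of that experiment. For every round except possibly the last, it is the whole experiment.

Let $J$ be the number of rounds, and let $\nu_j$ be the value of $\nu$ for the list of round $j$. Each round other than the last that has $X^\sigma\in F_y$ produces an iteration counted by $A(y)$. Lemma 1(a) therefore gives $\mathbb EJ\lesssim DA(y)$.

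An experiment has at most $\sigma$ cycles. The values of $\sigma$ sum to at most one plus the number of samples of $y$ before $\zeta$. Hence $\mathbb E\sum_{j\le J}\nu_j\le S(y)$, and Hölder's inequality gives

$$\mathbb E\sum_{j\le J}\nu_j^\gamma\le(\mathbb EJ)^{1-\gamma}S(y)^\gamma\lesssim DA(y)M(y)^\gamma.\tag{4}$$

*Part (b).* Each return to $o_y$ in an experiment is accepted with probability at least $e^{-\beta(\Delta+\delta)}$, so $\nu_j\le De^{\beta\Delta}$. Wald's identity gives $S(y)\lesssim A(y)+De^{\beta\Delta}\mathbb EJ$, which proves (b).

*Part (c).* A step taken while $y$ is current lies in the initial segment, in a resident cycle, or in the last cycle of a round. By Lemma 1(b) and (4), these pieces have expected total length $\lesssim D^2A(y)M(y)^\gamma$.

*Part (d).* Put $\ell=L_0+2\delta$. Call a proposal of $y$ *favorable* if the observation at the current solution is at most $h_y(o_y)+\ell$. Let $G$ be the expected number of favorable proposals before $\zeta$. Each one either lies in a piece counted in part (c) or precedes the acceptance in a round. Lemma 1(c) and (4) give

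$$G\lesssim D^3A(y)\bigl(e^{\beta L_0}+M(y)^\gamma\bigr).$$

By the definition of $L_0$, the chain of $x$ has a state $\xi$ with $h_x(\xi)\le h_y(o_y)+\ell$. For some fixed $k$, every state of $F_x$ has a path to $\xi$ of length between $1$ and $k$.

Take a sufficiently late iteration counted by $A(x)$. With conditional probability bounded away from zero, the chain of $x$ follows this path and $y$ is proposed repeatedly, until the path ends or $y$ is entered. This produces a favorable proposal or an entry within $k$ iterations. Each such event is assigned to at most $k$ starting iterations, and at most $k$ starting iterations lie within $k$ of $\zeta$. The expected number of entries before $\zeta$ is at most $V(y)$. Hence $A(x)\lesssim G+V(y)$, and (d) follows. $\blacksquare$

**Proof of Theorem 1.** Suppose that some solution $w$ is sampled only finitely often with positive probability. Then, for some $n_0$, there is probability $p>0$ that $w$ is never sampled from iteration $n_0$ on. Take

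$$\zeta=\min\bigl\{n,\ 1+\inf\{t\ge n_0:w\text{ is sampled in iteration }t\}\bigr\}.$$

Then $S(w)\le n_0+2$ and $\mathbb E\zeta\ge pn$.

Let $x_0$ maximize $V$. We have $V(x_0)\ge(1+\mathbb E\zeta)/|\Theta|\ge S(x_0)/|\Theta|$, so Lemma 2(a) gives $n\lesssim A(x_0)$. In particular, $x_0\ne w$ for large $n$.

Let $x_0,\dots,x_k=w$ be a shortest path, so that $k\le r$. Since $Q_t(x_{k-1},w)$ has a positive limit, $A(x_{k-1})\lesssim S(w)\lesssim1$. Put $\Lambda=\max\{L_0,\gamma\Delta\}$. Lemma 2(b) and (d) give

$$A(x_{i-1})\lesssim D^5e^{\beta\Lambda}A(x_i).\tag{5}$$

Applying this for $i=1,\dots,k-1$ yields $n\lesssim\exp\{(r-1)(\Lambda+5\delta)/T_n\}$.

If $\delta$ was chosen small enough, then $n\lesssim\exp(c'/T_n)$ for some $c'\in(0,c)$. Thus $\exp(-c/T_n)\lesssim n^{-c/c'}$, contradicting (2).

Every solution is therefore sampled infinitely often. By the ergodic theorem, all the averages in Step 4 converge to the corresponding values of $f$. Since $\Theta$ is finite, $\theta_n^*\in\Theta^*$ eventually. $\blacksquare$

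## 3 SIMULATED ANNEALING WITH A FIXED CANDIDATE DISTRIBUTION

When $Q_n=Q$, every solution that can propose $y$ does so along an edge to which Lemma 2(d) applies. This limits how far the chain of $y$ can be advanced by rejected proposals, and a lower moment is then enough.

**Theorem 2** *Let Assumptions 1 through 4 hold with $\alpha\ge3/2$ and $Q_n=Q$ for all $n$. If (2) holds for some $c>(r-1)L_0$, then, almost surely, every solution is sampled infinitely often and $\theta_n^*\in\Theta^*$ for all large $n$.*

**Proof.** We may take $\alpha=3/2$, so that $\gamma=1/2$. For each $y$, let $\phi(y)$ maximize $V$ over $\{y\}\cup\{x:y\in N(x)\}$. The solution $y$ can be sampled only when the current solution lies in this set. Hence

$$S(y)\le|\Theta|\,V(\phi(y))\le|\Theta|\,S(\phi(y)).$$

If $y$ is a periodic point of $\phi$, iterating around its orbit gives $S(y)\le|\Theta|^{|\Theta|}V(y)$. Lemma 2(a) then gives $M(y)\lesssim1$.

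Otherwise $x=\phi(y)$ differs from $y$, and Lemma 2(c) and (d) give

$$M(y)\lesssim\frac{V(x)}{A(y)}\lesssim D^5M(x)^{1/2}\bigl(e^{\beta L_0}+M(y)^{1/2}\bigr).$$

It follows that $M(y)\lesssim D^{10}\max\{M(x),e^{2\beta L_0}\}$.

Every orbit of $\phi$ reaches a periodic point within $|\Theta|$ steps. Therefore $M(y)\lesssim D^{10|\Theta|}e^{2\beta L_0}$ for all $y$. By Lemma 2(d), we can replace (5) with

$$A(x_{i-1})\lesssim D^{3+5|\Theta|}e^{\beta L_0}A(x_i).$$

The rest of the proof of Theorem 1 applies. $\blacksquare$

## 4 TWO FAMILIES OF EXAMPLES

Fix $\alpha\in[1,2)$ and $\varepsilon\in(0,1)$. In this section a *problem* includes the matrices $Q_n$, the starting solution, and the initial states of the chains, and it satisfies Assumptions 1, 3, and 4. We say that it *defeats* $c$ if Algorithm 1 with

$$T_n=c/\log(n+10)$$

has probability at least $1-\varepsilon$ of never sampling an optimal solution. This schedule satisfies (2) for $c$ and for every smaller constant.

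**Theorem 3** *There is a constant $C=C(\alpha,\varepsilon)$ with the following property. For all integers $H\ge2$ and $R\ge CH$, some problem with*

$$r\le R,\qquad L_0\le1,\qquad L\le1+\varepsilon,\qquad\Delta\le H+\varepsilon$$

*defeats $c=(1-\varepsilon)(2-\alpha)HR$.*

If $(2-\alpha)H\ge1$, Theorem 1 guarantees convergence on these problems for $c=(2-\alpha)(H+\varepsilon)R$. The coefficient $(2-\alpha)\Delta$ is therefore asymptotically exact.

Taking $R=\lceil CH\rceil$ shows that constants of order $r^2L$ can fail. Thus, for every $\alpha<2$, no fixed multiple of $rL$ is sufficient. The failure is due entirely to serial dependence: with i.i.d. observations from the same stationary distributions, $c=rL$ is sufficient.

**Theorem 4** *Let $a>0$.*

*(i) If $a(\alpha-1)<2-\alpha$, then for every large integer $R$ some problem with $Q_n\equiv Q$, $r\le R$, and $L_0\le1$ defeats $aR$.*

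*(ii) If $a\alpha<2(2-\alpha)$, then for every large integer $R$ some problem with $Q_n\equiv Q$, $r\le R$, and $L\le1+\varepsilon$ defeats $aR$.*

Part (i) allows $a>1$ whenever $\alpha<3/2$, so the moment in Theorem 2 is optimal. Part (ii), with small $\varepsilon$, shows that $c=rL$ can fail with a fixed candidate distribution whenever $\alpha<4/3$.

### 4.1 The Common Construction

Fix $\omega\in(0,2-\alpha)$ and a small $\rho>0$. The *countdown chain* on $\{0,1,2,\dots\}$ starts at $0$. From $k\ge1$ it moves to $k-1$. From $0$ it jumps to $k\ge1$ with probability $\rho k^{\omega-3}$, and otherwise stays at $0$. It satisfies Assumption 4, and the stationary probability of $0$ tends to one as $\rho\to0$.

There is a $\kappa>0$ such that

$$\mathbb P(X^j>K\mid X^0=0)\ge\kappa K^{\omega-1}\qquad\text{for all integers }j\ge K\ge1.\tag{6}$$

Indeed, $\inf_t\mathbb P(X^t=0)>0$. The $K$ events $\{X^t=0,\ X^{t+1}\ge2K\}$ with $j-K\le t<j$ are disjoint. Each has probability at least a constant times $K^{\omega-2}$, and each implies $X^j>K$.

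Write $b_t=e^{1/T_t}=(t+10)^{1/c}$, so that a drop of size $x$ is accepted with probability $b_t^{-x}$. Put $\eta=\varepsilon/2$. The search starts at $y_0$ in the following problem, where $y_{s+1}=z$ and $q\in(0,1/2)$.

| Solution | Observation | Candidate |
|---|---|---|
| $y_0$ | $0$ | $y_1$ |
| $y_i$, $1\le i\le s$ | $0$ if its countdown chain is at $0$, otherwise $-2ci$ | $y_{i+1}$ or the entrance of detour $i$, each with probability $1/2$ |
| $z$ | $0$ | $y_0$, $z'$, $z$ with probabilities $1/2$, $q$, $1/2-q$ |
| $z'$ | $-\eta$ | $w$ |
| $w$ | $H+\eta$ | the entrance of detour $1$ |

The $s$ *detours* are disjoint copies of a set of $d$ solutions, specified in Sections 4.2 and 4.3. Their observations lie in $[0,H]$, and the entrance has the constant value $H$. Thus $w$ is the unique optimum. Members of detour $i$ propose only one another, $y_0$, and $y_i$. In the graph of $Q$, each member can be reached from the entrance, and can reach $y_0$, through the detour.

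Every solution reaches $y_0$ in at most $d+2$ steps and is reached from $y_0$ in at most $s+d+3$ steps. Moreover, $y_0$ is not a local minimum, since $f(y_1)<0$. Hence $Q$ is irreducible and

$$r\le s+2d+5.\tag{7}$$

Every noisy solution will be driven by a countdown chain. Call its observation in state $0$ its *nominal value*. The nominal value of a noiseless solution is its constant value. Once $c$, $s$, and the detour are chosen, take $\rho$ so small that every stationary observation differs from its nominal value by at most $\eta/2$ in absolute mean. Then $\Delta=H+\varepsilon$, and $L$ exceeds the largest nominal drop along an edge of $Q$ by at most $\eta$.

An *exit* from detour $i$ is a proposal of $y_0$ or $y_i$ by one of its members. It is *marked* if it would be accepted were the candidate's observation $0$. Unmarked exits are always rejected. Consequently, the motion in the detour up to the first marked exit is independent of the chain of $y_i$.

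We say that the detour has *strength* $m$ if the following holds for every $\delta\in(0,m)$ and all large $n$. Given any history that puts the search at the entrance at a time in $[n,3n]$, there is probability at least $1/3$ of the event

> $E$: either no exit is ever marked, or the first marked exit is to $y_0$ and is preceded by at least $b_n^{m-\delta}$ proposals of $y_i$.

**Lemma 3** *Suppose that the detour has strength $m\ge1$ and that*

$$s\ge\frac{c}{\omega m}+\frac1\omega\log\frac m\eta+1.\tag{8}$$

*Then the problem defeats $c$ for all sufficiently small $q$.*

**Proof.** Consider the modified search that rejects every proposal of $z'$. The law of its current solutions does not depend on $q$. Let $V_i(n)$ be its number of iterations before $n$ at $y_i$. Define

$$v_0=c,\qquad v_i=v_{i-1}-\omega\min\{v_{i-1},m\}.$$

These numbers are positive. We show by induction that, almost surely,

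$$V_i(n)\le b_n^{v_i+o(1)},\qquad 0\le i\le s.\tag{9}$$

For $i=0$, this holds because $b_n^c=n+10$.

Two applications of the Borel–Cantelli lemma prepare the induction step. First, let $1\le i\le s$. A proposal of $y_i$ in iteration $t$ that finds its chain in a nonzero state involves a drop of at least $2c$. It is accepted with probability at most $(t+10)^{-2}$. So all but finitely many entries into $y_i$ occur in state $0$.

Second, each iteration at $y_i$, $1\le i\le s+1$, ends the stay there with probability at least $1/2$. So stays begun before time $n$ have length $O(\log n)$. It is therefore enough to bound the number of entries.

Assume (9) for $i-1$. Put $\mu=\min\{v_{i-1},m\}$, take $\delta\in(0,\mu)$, let $n$ be a large power of two, and put $K=\lfloor b_n^{\mu-\delta}\rfloor$. Call an entry into $y_i$ in state $0$ during $[n,2n)$ *successful* if all of the following occur:

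1. The next iteration moves to the entrance of detour $i$.
2. The event $E$ then occurs.
3. If the search leaves the detour, the chain of $y_i$ is at that moment in a state greater than $K$.

The move to the entrance is accepted whatever the observation at $y_i$. The event $E$ and the number of proposals before the first marked exit are independent of the chain of $y_i$. By (6), each entry is therefore successful with conditional probability at least $p=\kappa K^{\omega-1}/6$. Its outcome is known by the time of the next entry, if there is one.

After a success, another entry in state $0$ requires at least $K$ further proposals of $y_i$. For large $n$ these all come from $y_{i-1}$, because the modified search can reach detour $i$ only through $y_i$. Thus, almost surely for large $n$, the number of successes is at most

$$1+V_{i-1}(2n)/K\le Z:=b_n^{v_{i-1}-\mu+2\delta}.$$

By the Chernoff bound, the probability of at least $4Z/p$ entries in state $0$ with at most $Z$ successes is at most $e^{-Z}$. These bounds are summable over powers of two. The number of entries during $[n,2n)$ is therefore almost surely

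$$O(Z/p)=O\bigl(b_n^{v_{i-1}-\mu+2\delta+(1-\omega)\mu}\bigr)=O\bigl(b_n^{v_i+2\delta}\bigr).$$

Summing over dyadic intervals and letting $\delta\downarrow0$ proves (9).

After $\lceil c/(\omega m)\rceil$ steps of the recursion we have $v_i\le m$. Each later step multiplies $v_i$ by $1-\omega<e^{-\omega}$. So (8) gives $v_s<\eta$. Since $z$ is entered only from $y_s$, we also have $V_{s+1}(n)\le b_n^{v_s+o(1)}$. Hence

$$\Xi=\sum_t\mathbf 1\{\theta_t=z\}\,b_t^{-\eta}<\infty\quad\text{almost surely}.$$

The actual and modified searches agree until $z'$ is proposed with $U_t\le b_t^{-\eta}$. For any $x>0$, the probability that this ever happens is at most $\mathbb P(\Xi>x)+qx$. To see this, apply a union bound over the iterations in which the partial sum of $\Xi$ is at most $x$.

Choose $x$ large and then $q$ small to make this probability at most $\varepsilon$. The optimum $w$ cannot be sampled unless $z'$ is entered. $\blacksquare$

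### 4.2 A Detour with Varying Candidate Probabilities

**Proof of Theorem 3.** The detour consists of $x_1,\dots,x_H$, where $x_j$ has the constant value $j$. The entrance is $x_H$, and we write $x_0=y_0$.

- For $1\le j<H$, the solution $x_j$ proposes $x_{j-1}$ or $x_H$, each with probability $1/2$.
- In iteration $t$, the entrance proposes each of $y_0$ and $y_i$ with probability $1/\log(t+10)$. Otherwise it proposes $x_{H-1}$.

All nominal drops along edges of the limit $Q$ are at most one. Thus $L_0\le1$ and $L\le1+\varepsilon$.

We claim that the strength is $H$. At times $t\ge n$, the search descends from $x_j$, $j<H$, before returning to the entrance with probability at most $b_n^{-1}$. Thus an iteration at the entrance leads to a marked exit before the next such iteration with probability at most $b_n^{-H}$.

Put $k=\lceil b_n^{H-\delta/2}\rceil$. Each iteration elsewhere in the detour returns to the entrance with probability $1/2$. So, with probability $1-o(1)$, there are $k$ iterations at the entrance before any marked exit and before time $3n+4k$. Up to that time, the entrance proposes $y_i$ with probability at least a constant times $1/\log n$. With probability $1-o(1)$, it therefore does so at least $b_n^{H-\delta}$ times before any marked exit.

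In each iteration, a marked exit to $y_0$ is at least as likely as one to $y_i$. The first marked exit is thus to $y_i$ with probability at most $1/2$. Hence $\mathbb P(E)\ge1/2-o(1)$, proving the claim.

Now take $\omega=(1-\varepsilon/2)(2-\alpha)$ and $s=R-2H-5$. Then $r\le R$ by (7), and (8) becomes

$$R-2H-5\ge\frac{1-\varepsilon}{1-\varepsilon/2}\,R+\frac1\omega\log\frac H\eta+1.$$

This holds for $R\ge C(\alpha,\varepsilon)H$, and Lemma 3 applies. $\blacksquare$

### 4.3 A Detour with Fixed Candidate Probabilities

With fixed $Q$, a large constant value next to $y_i$ would increase $L_0$. We use long stretches of high output instead. Each solution in a sequence advances the chain of the next one, so that longer stretches are found at each stage.

Choose $k\ge1$ and $0=m_0<m_1<\dots<m_{k+1}$. Put

$$g_j=m_j-\omega m_{j-1}\quad(1\le j\le k+1),$$

$$l_k=g_{k+1},\qquad l_{j-1}=l_j+m_j+g_j\quad(1\le j\le k).$$

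The detour has the following $2k+1$ solutions.

- The entrance $x_0$ has the constant value $H=l_0$ and proposes $x_1$.
- For $1\le j\le k$, the solution $x_j'$ has the constant value $l_j$ and proposes $x_0$.
- For $1\le j\le k$, the solution $x_j$ is driven by a countdown chain. Its observation is $l_j$ (*low*) in state $0$ and $l_j+m_j$ (*high*) otherwise. It proposes $x_j'$ with probability $1/2$. Otherwise it proposes $x_{j+1}$ if $j<k$, and a uniformly chosen member of $\{y_0,y_i\}$ if $j=k$.

**Lemma 4** *This detour has strength $m_{k+1}$.*

**Proof.** We may suppose that all exits are rejected, since this changes nothing before the first marked exit.

Call a proposal from $x_j$ *forward* unless it is a proposal of $x_j'$. For $j<k$, call a forward proposal *marked* if it would be accepted were the candidate's observation high. For $j=k$, forward proposals are exits, and we keep the earlier definition. Unmarked forward proposals are always rejected.

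Write $b=b_n$. At times $t\ge n$, a forward proposal from $x_j$, $j\ge1$, is marked with probability at most $b^{-g_{j+1}}$ if the observation at $x_j$ is low. If the observation is high, the probability is at most $b^{-g_{j+1}-m_j}\le b^{-m_{j+1}}$.

We prove the following statement for $j=0,\dots,k$ by induction.

> For each $\delta\in(0,m_{j+1})$, the probability that one of the next $\lfloor b^{m_{j+1}-\delta}\rfloor$ forward proposals from $x_j$ is marked tends to zero as $n\to\infty$, uniformly over histories that end at $x_0$ at a time $t\ge n$.

For $j=0$, each proposal is marked with probability at most $b^{-g_1}=b^{-m_1}$, and a union bound suffices.

Let $j\ge1$. Choose a positive $\delta'$ smaller than each of $\delta/2$, $m_j$, and $m_{j+1}-m_j$. Put

$$Y=\lfloor b^{m_{j+1}-\delta}\rfloor,\qquad I=\lfloor b^{g_{j+1}-\delta'}\rfloor,\qquad K=\lfloor b^{m_j-\delta'}\rfloor.$$

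Divide the search into *trials*, each ending with a move from $x_j'$ to $x_0$. A trial contains at most one stay at $x_j$.

The probability that one of the first $Y$ forward proposals from $x_j$ is both high and marked is at most $Yb^{-m_{j+1}}=o(1)$. Each low observation during a stay at $x_j$ ends the stay with probability $1/2$, so a trial has on average at most one low forward proposal from $x_j$. The probability of a low marked one in the first $I$ trials is thus at most $Ib^{-g_{j+1}}=o(1)$.

It remains to show that the following event has probability $o(1)$:

> $B$: the first $I$ trials are completed with fewer than $Y$ forward proposals from $x_j$.

Call a trial *long* if it never ends or contains at least $K/3$ forward proposals from $x_j$. Consider a trial that starts with the chain of $x_j$ at $0$. By the induction hypothesis, with probability $1-o(1)$ none of the first $K$ forward proposals from $x_{j-1}$ is marked. The motion up to the first marked one is independent of the chain of $x_j$.

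If there is no marked one, the trial never ends. If the first marked one has index greater than $K$, then by (6) it finds the chain of $x_j$ in a state greater than $K$ with probability at least $\kappa K^{\omega-1}$. In that case $x_j$ is entered and its next $K$ observations are high. The probability of leaving during these $K$ iterations is at most $Kb^{-m_j}=o(1)$, and each iteration is forward with probability $1/2$. So the trial is long with conditional probability at least $\kappa K^{\omega-1}/2$ for large $n$.

A trial other than the first starts with the chain of $x_j$ away from $0$ only if the preceding stay ended at a high observation. The expected number of iterations at $x_j$ up to its $Y$th forward proposal is at most $2Y$. The expected number of stays that end at a high observation in this period is therefore at most $2Yb^{-m_j}=o(I)$. Outside an event of probability $o(1)$, the event $B$ thus implies that at least $I/2$ of the first $I$ trials start in state $0$.

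The product $IK^{\omega-1}$ has order $b^{m_{j+1}-m_j-\omega\delta'}$, which tends to infinity. By comparison with a binomial variable, outside another event of probability $o(1)$, at least $\kappa IK^{\omega-1}/8$ of these trials are long. On $B$ they are all completed, so they contain at least $\kappa IK^\omega/24$ forward proposals from $x_j$. This number has order $b^{m_{j+1}-(1+\omega)\delta'}$ and exceeds $Y$ for large $n$, contrary to the definition of $B$. Hence $\mathbb P(B)=o(1)$, and the induction is complete.

Finally, apply the statement with $j=k$ and with $\delta/2$ in place of $\delta$. Each exit is directed to $y_0$ or $y_i$ by a fair coin, independently of its mark. Thus, with probability $1-o(1)$, any first marked exit is preceded by at least $b^{m_{k+1}-\delta}$ proposals of $y_i$. The probability that the first marked exit is to $y_i$ is at most $1/2$. Therefore $\mathbb P(E)\ge1/2-o(1)$. $\blacksquare$

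**Proof of Theorem 4.** With this detour, inspection of the edges gives

$$L_0=\max\{g_1,\dots,g_{k+1},\eta\},\qquad L\le\max\{m_1+g_1,\dots,m_k+g_k,\ g_{k+1},\ \eta\}+\eta.$$

For (i), take $m_j=1+\omega+\dots+\omega^{j-1}$. Then every $g_j$ equals one, so $L_0=1$. As $k\to\infty$, the product $\omega m_{k+1}$ tends to $\omega/(1-\omega)$.

For (ii), take $m_j=(1+\omega m_{j-1})/2$ for $j\le k$, and $m_{k+1}=1+\omega m_k$. This sequence is increasing, $m_j+g_j=1$ for $j\le k$, and $g_{k+1}=1$. So $L\le1+\varepsilon$. As $k\to\infty$, we have $m_k\to1/(2-\omega)$ and $\omega m_{k+1}\to2\omega/(2-\omega)$.

In either case, the hypothesis on $a$ allows us to choose $\omega$ close to $2-\alpha$, and then $k$, so that $\omega m_{k+1}>a$. Put $d=2k+1$, $s=R-2d-5$, and $c=aR$. Then $r\le R$ by (7), and (8) holds for all large $R$. Lemmas 3 and 4 complete the proof. $\blacksquare$

## 5 CONCLUSION

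For independent, ergodic, countable-state simulations with output bounded above, SA without averaging keeps the guarantee of Prudius and Andradóttir (2005) when the cycle lengths have finite variance. Under their assumptions on the candidate distributions, no lower moment is enough, and the term $(2-\alpha)\Delta$ in Theorem 1 is asymptotically exact. With a fixed candidate distribution, $3/2$ is the least moment that makes every constant above $(r-1)L_0$ sufficient.

Two questions remain open. With a fixed candidate distribution, the larger constant $rL$ is sufficient for $\alpha\ge3/2$ and insufficient for $\alpha<4/3$, and we have not settled the range in between. Also, our examples use nonsymmetric neighborhoods, so weaker moment conditions may suffice for symmetric ones.
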